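\documentclass[a4paper,11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rG}{\mathrm{G}}
\newcommand{\rH}{\mathrm{H}}
\newcommand{\rV}{\mathrm{V}}
\newcommand{\rE}{\mathrm{E}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\sK}{\mathscr{K}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\fX}{\mathfrak{X}}

\begin{document}

\title{\bf Resonant Sampling Intervals for Almost Sure\\ Consensus over Random Networks}
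\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether almost sure sampled-data consensus has a critical inter-sampling interval, as mean-square consensus does over independent links. Each arc of an underlying graph fails at random, independently of all other arcs, including its reverse. We show that the answer is negative on every connected bidirectional graph that contains a triangle, for every link probability in $(0,1)$. On such a graph, exact consensus is almost surely reached in finite time if and only if the reciprocal of the inter-sampling interval is a Laplacian eigenvalue of some directed subgraph, and almost sure consensus persists near each of these resonant values. The criterion fails on every connected bidirectional bipartite graph with at least three nodes. The resonant values of all graphs together are the reciprocals of the positive algebraic integers whose conjugates all have positive real part. On any $N$-node graph with a directed spanning tree, the inter-sampling intervals giving almost sure consensus form a set of measure at most $4$, and the system diverges almost surely above $0!+1!+\dots+(N-1)!$. On large complete graphs with a fixed link probability, this set reaches $(N-1)!$ and has at least $2^{N^2/8-2N}$ connected components. These results hold for both independent and Markovian links.
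\end{abstract}

\noindent\textbf{Keywords:} Consensus; sampled-data; random networks; finite-time convergence

\section{Introduction}

In a sampled-data consensus algorithm, a node measures its disagreement with its neighbors once every $\tau$ time units and holds the resulting control until the next measurement. If the links fail at random, the network state is multiplied at each step by $I-\tau L(k)$, where $L(k)$ is the Laplacian of a random graph. For small $\tau$ these matrices are stochastic, and convergence is a matter of connectivity \cite{HM,TJ}. For larger $\tau$ the nodes overshoot, and the usual tool is the second moment of the disagreement \cite{KM,FZ,PP}.

Wu, Meng, Yang, Shi and Johansson \cite{WMYSJ} studied this model over the whole range of $\tau$. For independent links they found a critical value $\tau_\dagger$ that separates mean-square consensus from mean-square divergence. They deduced almost sure consensus below $\tau_\dagger$, and they gave a sufficient condition for almost sure divergence at large $\tau$, restricted to complete graphs when the links are Markovian. The behavior of sample paths between the two regimes was left undetermined. It is natural to expect a second critical value there. In this paper, we ask whether one exists, and what the set of inter-sampling intervals giving almost sure consensus looks like.

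Two lines of earlier work are close to the answer. The first concerns ``windows of opportunity'': in \cite{JB,PJB}, switching oscillator networks and jump linear systems were found to be stable on intermediate or disconnected ranges of the switching period. The second concerns consensus in finitely many steps. This can be achieved by varying the step size according to the Laplacian spectrum \cite{Kib,HJOV}, by designing time-varying stochastic weights \cite{HSJ}, or by gossiping with weight $1/2$ \cite{SLJJ}. In our setting neither the step size nor the weights can be varied. One value of $\tau$, which may be irrational and very large, is used at every step, and only the set of active arcs changes. Finite-time consensus is then an instance of the problem of whether a finite set of matrices has a zero product, which is undecidable in general \cite{Pat}.

Call $\tau$ \emph{resonant} if $1/\tau$ is a Laplacian eigenvalue of some directed subgraph of the underlying graph. Resonance is plainly necessary for finite-time consensus, since some update matrix has to be singular. Our main result is that it is also sufficient on a class of graphs that includes every connected bidirectional graph with a triangle (Theorem~\ref{thm:main}). The reason is that, up to scalar factors, the single-arc updates on such a graph can carry out Gaussian elimination. On bipartite graphs sufficiency fails (Proposition~\ref{prop:bip}). We then identify all numbers that are resonant for some graph (Theorem~\ref{thm:arith}). For every graph with a directed spanning tree, we give divergence conditions that do not depend on the link probabilities (Theorem~\ref{thm:div}). It follows that no graph in our class has a critical value for almost sure consensus (Corollary~\ref{cor:none}). On large complete graphs, the consensus set has $2^{\Omega(N^2)}$ components, and its supremum is asymptotic to $(N-1)!$, whereas $\tau_\dagger$ is of order $1/N$ (Theorem~\ref{thm:complete}). To our knowledge, neither the criterion nor this description of the consensus set has appeared before.

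Section~\ref{sec:form} sets up the model and relates the consensus notions. Section~\ref{sec:iid} proves the results for independent links, and Section~\ref{sec:markov} carries them over to Markovian links. Section~\ref{sec:ex} works out two examples, and Section~\ref{sec:concl} concludes.

\textit{Notations}: $\RR_+$ is the set of positive reals. A prime denotes transposition, $e_i$ is the $i$th unit vector, $\one$ is the all-ones vector, and $J=I-\one\one'/N$. For a square matrix $M$, we write $\rho(M)$ for the spectral radius and $M[B]$ for the principal submatrix indexed by $B$. The elementary matrix $E_{ij}(a)$, $i\ne j$, is the identity with the entry $a$ inserted in position $(i,j)$. The matrix $\Delta_i(a)$ is the identity with its $i$th diagonal entry replaced by $a$.

\section{Problem Formulation}\label{sec:form}

\subsection{Sampling and Random Networks}

We use the model of \cite{WMYSJ} with a constant inter-sampling interval. The underlying graph $\rG=(\rV,\rE)$ is a directed graph on $\rV=\{1,\dots,N\}$, $N\ge2$, without loops or multiple arcs. Node $j$ is a \emph{neighbor} of node $i$ if $(j,i)$ is an arc. A graph is \emph{bidirectional} if the reverse of every arc is an arc. Let $\sG$ be the set of graphs on $\rV$ whose arcs lie in $\rE$. The Laplacian of $\rH\in\sG$ is given by
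\[
(L_\rH x)_i=\sum_{j:\,(j,i)\text{ is an arc of }\rH}(x_i-x_j).
\]
At time $t_k=k\tau$ a random graph $\rG_k\in\sG$ is drawn, and the nodes follow $\dot x(t)=-L_{\rG_k}x(t_k)$ until time $t_{k+1}$. With $W_\rH:=I-\tau L_\rH$ and $W(k):=W_{\rG_k}$, this gives
\begin{equation}\label{eq:alg}
x(t_{k+1})=W(k)\,x(t_k).
\end{equation}
Each result below names which of the following assumptions it needs.
\begin{itemize}
\item[(A1)] \emph{$\rG$ has a directed spanning tree.}
\item[(A2)] \emph{Each arc of $\rG$ is present in $\rG_k$ with probability $q\in(0,1)$, independently over arcs and over time.}
\item[(A3)] \emph{$N\ge3$, and the nodes can be numbered so that all six arcs among $1,2,3$ lie in $\rE$, and every node $v>3$ has an arc from some node $a<v$ and an arc to some node $b<v$.}
\item[(A4)] \emph{The arcs of $\rG$ are switched by independent two-state Markov chains, with failure probability $p\in(0,1)$, recovery probability $q\in(0,1)$, and arbitrary initial distributions.}
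\end{itemize}
Assumption (A3) implies that $\rG$ is strongly connected, and hence implies (A1). It holds for every connected bidirectional graph that contains a triangle. Under (A2) and (A4), the two directions of a link fail independently of each other.

\subsection{Consensus Metrics}

Disagreement is measured by $\fX(k)=\max_ix_i(t_k)-\min_ix_i(t_k)$. This is a norm of $x(t_k)$ in the quotient space $Q=\RR^N/\RR\one$. Since $W_\rH\one=\one$, each $W_\rH$ acts on $Q$, with the same determinant as on $\RR^N$.

\begin{definition}
We define four sets of inter-sampling intervals $\tau\in\RR_+$.
\begin{itemize}
\item[(i)] $\tau\in\sC$ (almost sure consensus) if, for every initial state, $\fX(k)\to0$ almost surely.
\item[(ii)] $\tau\in\sF$ (finite-time consensus) if, for every initial state, almost surely $\fX(k)=0$ for some $k$.
\item[(iii)] $\tau\in\sD$ (almost sure divergence) if, for every initial state outside $\RR\one$, $\fX(k)\to\infty$ almost surely.
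\item[(iv)] $\tau\in\sR$ (resonance) if $1/\tau$ is an eigenvalue of $L_\rH$ for some $\rH\in\sG$.
\end{itemize}
\end{definition}

The set $\sR$ is finite, and $\sC$ is a Borel set by Fubini's theorem. A critical value for almost sure consensus can exist only if $\sC$ is an interval.

\subsection{Relations of Consensus Notions}

The next lemma reduces finite-time consensus to a deterministic question. The passage from a finite schedule to almost sure finite-time convergence is familiar from gossip algorithms; see \cite{SLJJ}.

\begin{lemma}\label{lem:rel}
Let (A2) or (A4) hold.
\begin{itemize}
\item[(i)] $\tau\in\sF$ if and only if some finite product of the matrices $W_\rH$, $\rH\in\sG$, vanishes on $Q$. In particular $\sF\subseteq\sR$.
\item[(ii)] Every point of $\sF$ is an interior point of $\sC$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For $k\geq1$, the conditional probability of each value of $\rG_k$ given the past is bounded below by a positive constant. So every finite word of graphs occurs almost surely, which proves sufficiency. Conversely, if $\tau\in\sF$, there is a sample path along which the initial states $e_1,\dots,e_N$ all reach consensus, and it gives a vanishing product. Such a product has a singular factor.

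(ii) Suppose a word of length $\ell$ has zero product at $\tau_0$. Consecutive blocks of $\ell$ graphs form a finite Markov chain with positive transition probabilities. Hence each word $w\in\sG^\ell$ almost surely has a limiting frequency $\pi_w>0$, which does not depend on $\tau$. Let $W_w(\tau)$ be its product on $Q$. Then, almost surely,
\[
\limsup_{n\to\infty}\frac1n\log\fX(n\ell)\le\sum_w\pi_w\log\|W_w(\tau)\|.
\]
The right side tends to $-\infty$ as $\tau\to\tau_0$, so it is negative near $\tau_0$. Within a block, $\fX$ grows by at most a constant factor.
\end{proof}

\section{Independent Random Networks}\label{sec:iid}

\subsection{The Finite-time Consensus Criterion}

A singular update removes one direction of disagreement. The following theorem says that under (A3) this is enough to remove all of them.

\begin{theorem}\label{thm:main}
Let (A2) and (A3) hold. Then Algorithm \eqref{eq:alg} achieves finite-time consensus if and only if $1/\tau$ is a Laplacian eigenvalue of some directed subgraph of $\rG$. That is, $\sF=\sR$.
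\end{theorem}

\begin{proof}
Fix $\tau\in\sR$. By Lemma~\ref{lem:rel}, we need a product that vanishes on $Q$. If $\tau=1$ and $\rH$ is a directed spanning tree, then under $W_\rH$ every node other than the root copies its parent, so $W_\rH^{N-1}=0$ on $Q$. From now on let $\tau\ne1$, and put
\[
s=1-\tau,\qquad R=\ZZ[s,s^{-1}]\subset\RR.
\]
The number $1/\tau$ is a root of a monic integer polynomial, say of degree $d$. Multiplying that equation by $\tau^{d-1}$ gives $1/\tau\in\ZZ[\tau]\subseteq R$. Thus \emph{$\tau$ is a unit of $R$}.

For $D\subseteq\rV$ with $|D|\ge3$, let $Q_D=\RR^D/\RR\one$. To \emph{ground} a node $r\in D$ is to use the basis $\{e_i\}_{i\ne r}$ of $Q_D$, with coordinates $x_i-x_r$. A change of ground is given by an integer matrix with an integer inverse. For a ring $A$ with $R\subseteq A\subseteq\RR$, let $\Gamma_D(A)$ be the group generated by the matrices $E_{ij}(a)$, $a\in A$, and $\Delta_i(s)$ in these coordinates. It contains $sI$ and all integer matrices of determinant one.

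If $\phi$ is a linear form on $Q_D$ and $i\ne r$, then
\begin{equation}\label{eq:row}
I+e_i\phi=\Big(\prod_{j\ne i,r}E_{ij}\big(\phi(e_j)\big)\Big)\,\Delta_i\big(1+\phi(e_i)\big).
\end{equation}
So $\Gamma_D(A)$ contains every map $I+e_i\phi$, $i\ne r$, for which $\phi$ has coefficients in $A$ and the determinant is an integer power of $s$. The same is true for $i=r$, because an integer matrix of determinant one takes $e_r=-\sum_{j\ne r}e_j$ to a basis vector. These maps include the generators. Hence $\Gamma_D(A)$ does not depend on the ground.

We shall use two facts about $R^n$ with $n\ge2$. Each holds for rows and for columns.
\begin{itemize}
\item[(F1)] Let $\Theta$ be the group of diagonal $n\times n$ matrices with entries $\pm1$ and determinant one. Then $\sum_{h\in\Theta,\,h\ne I}h=-I$.
\item[(F2)] Suppose an additive subgroup of $R^n$ is invariant under all $E_{ij}(a)$, $a\in R$, and contains $ue_j$ for some $j$ and some unit $u$. Then it is all of $R^n$.
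\end{itemize}
For (F1), each diagonal entry equals $1$ for exactly half of the elements of $\Theta$. For (F2), the subgroup contains $E_{ij}(a)ue_j-ue_j=aue_i$, hence $Re_i$, for each $i\ne j$. Repeating the argument from $e_i$ gives $Re_j$.

Write $S_{ij}=I+\tau e_i(e_j-e_i)'$ for the update in which only the arc $(j,i)$ is present. Let $\Sigma_D$ be the set of maps of $Q_D$ that are finite products of $s^{-1}I$ and of the $S_{ij}$ with $i,j\in D$ and $(j,i)\in\rE$. The empty product is included, but inverses of the $S_{ij}$ are not allowed as factors. In Steps 1--3 we prove by induction on $v\ge3$ that
\begin{equation}\label{eq:gen}
\Gamma_D(R)\subseteq\Sigma_D\qquad\text{for }D=\{1,\dots,v\}.
\end{equation}
Step 4 then produces the zero product.

\medskip\noindent\textbf{Step 1} (the triangle). Let $D=\{1,2,3\}=\{i,j,r\}$ and ground $r$. Then $S_{ir}=\Delta_i(s)$ and $S_{ir}S_{jr}=sI$, so $S_{ir}^{-1}=s^{-1}S_{jr}\in\Sigma_D$. This applies to all six arcs, so $\Sigma_D$ contains the group generated by the six updates. That group contains $S_{ij}S_{ir}^{-1}=E_{ij}(\tau)$ and its conjugates $E_{ij}(s^k\tau)$, $k\in\ZZ$. It therefore contains $E_{ij}(a)$ for all $a\in\tau R=R$. This proves \eqref{eq:gen} for $v=3$.

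\medskip\noindent\textbf{Step 2} (an arc into the new node). Suppose \eqref{eq:gen} holds for $D=\{1,\dots,v-1\}$. Put $D_+=D\cup\{v\}$ and $n=|D|-1\ge2$, and take arcs $(a,v)$ and $(v,b)$ with $a,b\in D$. Ground $a$, place the coordinate of $v$ last, and write
\[
[g,\phi]=\begin{pmatrix}g&0\\ \phi&1\end{pmatrix},\qquad\text{so that}\qquad [g,\phi][h,\psi]=[gh,\phi h+\psi].
\]
For each generator $g$ of $\Sigma_D$ there is a row $\phi\in R^n$ with $[g,\phi]\in\Sigma_{D_+}$. For $g=S_{ij}$ we use the same arc in $D_+$. For $g=s^{-1}I$ we use
\[
Z:=s^{-1}S_{va}=[s^{-1}I,0].
\]
Define
\[
\sM=\big\{[g,\phi]\in\Sigma_{D_+}:\ g\in\Gamma_D(R),\ \phi\in R^n\big\},\qquad \sK=\big\{\phi:[I,\phi]\in\sM\big\}.
\]
The set $\sM$ is closed under products, and by the induction hypothesis every $g\in\Gamma_D(R)$ occurs in it. The set $\sK$ contains $0$ and is closed under sums.

We first show that $\sK$ is a group. For $h\in\Theta$, choose $[h,\psi_h]\in\sM$. If $\phi\in\sK$, then
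\[
[h,\psi_h][I,\phi][h,\psi_h]=[I,\ \phi h+\psi_hh+\psi_h]\in\sM.
\]
Add these elements of $\sK$ over $h\ne I$. By (F1), $-\phi+\beta\in\sK$ for every $\phi\in\sK$, where $\beta=\sum_{h\ne I}(\psi_hh+\psi_h)$. Taking $\phi=0$ gives $\beta\in\sK$. Replacing $\phi$ by $\phi+\beta$ then gives $-\phi\in\sK$.

It follows that $\sM$ is a group. Indeed, given $X=[g,\phi]\in\sM$, choose $Y=[g^{-1},\psi]\in\sM$. Then $YX=[I,\chi]$ with $\chi\in\sK$, and $X^{-1}=[I,-\chi]Y\in\sM$. Conjugation by $X$ shows that $\sK g\subseteq\sK$.

By (A3), node $a$ has a neighbor $j\in D$. The update $S_{aj}$ adds $\tau(x_j-x_a)$ to $x_a$ and leaves $x_v$ unchanged. So on $Q_{D_+}$ it equals $[g,-\tau e_j']$ for some $g\in\Gamma_D(R)$, and it lies in $\sM$. Now
\[
S_{aj}^{-1}Z^{-1}S_{aj}Z=[g,-\tau e_j']^{-1}\,[g,-s^{-1}\tau e_j']=[I,\,-s^{-1}\tau^2e_j'].
\]
Since $s^{-1}\tau^2$ is a unit, (F2) gives $\sK=R^n$. Thus $\sM$ consists of \emph{all} maps of $Q_{D_+}$ that have entries in $R$, fix $e_v$, and induce an element of $\Gamma_D(R)$ on $Q_D$.

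\medskip\noindent\textbf{Step 3} (an arc out of the new node). This description of $\sM$ is the same for every ground in $D$, so we now ground a node $r\in D\setminus\{b\}$. The group $\sM$ contains $\Delta_i(s)^{\pm1}$, $E_{ij}(c)$ and $E_{vj}(c)$ for $i,j\in D\setminus\{r\}$ and $c\in R$. We also have $sI=S_{va}Z^{-1}\in\Sigma_{D_+}$, and hence
\[
\Delta_v(s)^{\pm1}=s^{\pm1}[s^{\mp1}I,0]\in\Sigma_{D_+}.
\]
It remains to obtain the matrices $E_{iv}(c)$. Consider the set of columns $u\in R^n$ with $\left(\begin{smallmatrix}I&u\\0&1\end{smallmatrix}\right)\in\Sigma_{D_+}$. It is closed under sums. It is closed under $u\mapsto gu$ for $g\in\Gamma_D(R)$, by conjugation with $[g,0]$. So it is a group by (F1). It contains $\tau e_b$, because $S_{bv}\Delta_b(s)^{-1}=E_{bv}(\tau)$. By (F2) it equals $R^n$. This proves \eqref{eq:gen} for $D_+$.

\medskip\noindent\textbf{Step 4} (elimination). Let $\Sigma$ be the set of maps of $Q$ of the form $cP$, where $c$ is a nonzero real and $P$ is a product of matrices $W_\rH$. It is closed under products, and $\Gamma_\rV(R)\subseteq\Sigma$ by \eqref{eq:gen}. We must show that $0\in\Sigma$.

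Choose $\rH\in\sG$ with $W_\rH$ singular. Let $W_k$ be the update that uses only those arcs of $\rH$ that end in $\{1,\dots,k\}$. Then $W_0=I$ and $W_N=W_\rH$. Let $m$ be the first index with $W_m$ singular.

\textit{Claim.} For $0\le k<m$ there is a ring $A_k$ with $R\subseteq A_k\subseteq\RR$ such that $\Gamma_\rV(A_k)\subseteq\Sigma$, and such that $W_k^{-1}$ lies in $\Sigma$ and has entries in $A_k$.

For $k=0$ take $A_0=R$. Let $1\le k\le m$, and assume the claim for $k-1$. The matrices $W_k$ and $W_{k-1}$ differ only in row $k$. Hence, on $Q$,
\[
T:=W_kW_{k-1}^{-1}=I+e_k\phi\in\Sigma,
\]
where $\phi$ has coefficients in $A_{k-1}$. Let $\delta=\det T\in A_{k-1}$, and ground a node $r\ne k$. By \eqref{eq:row}, $T=P\Delta_k(\delta)$ with $P\in\Gamma_\rV(A_{k-1})$, so $\Delta_k(\delta)\in\Sigma$. Conjugating by signed permutation matrices of determinant one gives $\Delta_i(\delta)\in\Sigma$ for all $i\ne r$. Moreover,
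\begin{equation}\label{eq:scalar}
\prod_{i\ne r}\Delta_i(\delta)=\delta I.
\end{equation}

If $k<m$, then $\delta\ne0$, and \eqref{eq:scalar} shows that every $\Delta_i(\delta)^{-1}$ lies in $\Sigma$. Therefore $\Sigma$ contains
\[
W_k^{-1}=W_{k-1}^{-1}\Delta_k(\delta)^{-1}P^{-1}\quad\text{and}\quad \Delta_i(\delta)^{-l}E_{ij}(a)\Delta_i(\delta)^l=E_{ij}(a\delta^{-l})
\]
for all $a\in A_{k-1}$ and $l\ge0$. The claim follows with $A_k=A_{k-1}[\delta^{-1}]$.

If $k=m$, then $\delta=0$, and \eqref{eq:scalar} gives $0\in\Sigma$.
\end{proof}

The triangle cannot simply be dropped from the hypothesis.

\begin{proposition}\label{prop:bip}
Let (A2) hold, and let $\rG$ be connected, bidirectional and bipartite, with $N\ge3$. If $\lambda$ is the largest eigenvalue of $L_\rG$, then $1/\lambda\in\sR\setminus\sF$.
\end{proposition}

\begin{proof}
Let $\tau=1/\lambda$, and let $\rV_+$ and $\rV_-$ be the two sides. Changing the signs of the coordinates in $\rV_-$ turns each $L_\rH$ into its entrywise absolute value. By the Perron--Frobenius theorem, $\rho(L_\rH)<\lambda$ for $\rH\ne\rG$. Also, $\lambda$ is a simple eigenvalue of $L_\rG$, with an eigenvector $w$ that is positive on $\rV_+$ and negative on $\rV_-$.

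Let $P\subset Q$ be the closed convex cone of states with $x_i\ge x_j$ whenever $i\in\rV_+$ and $j\in\rV_-$ are adjacent. Put $\Omega=Q\setminus(P\cup-P)$. Then $0\notin\Omega$, and $\Omega$ is nonempty because some node has two neighbors. So it suffices to show that every $W_\rH$ maps $\Omega$ into itself.

If $x\in P$, then $L_\rH x$ is nonnegative on $\rV_+$ and nonpositive on $\rV_-$. Hence $L_\rH P\subseteq P$. For $\rH\ne\rG$, the inverse $W_\rH^{-1}=\sum_{k\ge0}(\tau L_\rH)^k$ therefore preserves $P$ and $-P$, which gives $W_\rH\Omega\subseteq\Omega$. Finally, suppose $y=W_\rG x\in P\cup-P$. Then
\[
0=w'L_\rG y=\sum(w_i-w_j)(y_i-y_j),
\]
where the sum is over adjacent pairs $i\in\rV_+$, $j\in\rV_-$. All terms have the same sign, so $y=0$ in $Q$. Thus $x$ is a multiple of $w$ in $Q$, and $x\notin\Omega$.
\end{proof}

\subsection{The Resonant Inter-sampling Intervals}

We next determine the inter-sampling intervals at which some network reaches exact consensus. The use of lattice points in the proof follows an idea from Lind's realization of Perron numbers \cite{Lind}.

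\begin{theorem}\label{thm:arith}
Let (A2) hold and let $\tau>0$. The following statements are equivalent:
\begin{itemize}
\item[(i)] $\tau\in\sF$ for some underlying graph;
\item[(ii)] $\tau\in\sR$ for some underlying graph;
\item[(iii)] $1/\tau$ is a root of a monic integer polynomial whose roots all have positive real part;
\item[(iv)] $\tau\in\sF$ for every sufficiently large complete graph.
\end{itemize}
These values of $\tau$ are dense in $\RR_+$.
\end{theorem}

\begin{proof}
The implication $(iv)\Rightarrow(i)$ is trivial, and $(i)\Rightarrow(ii)$ is in Lemma~\ref{lem:rel}. For $(ii)\Rightarrow(iii)$, remove the zero roots from the characteristic polynomial of $L_\rH$. The remaining roots have positive real part by Gershgorin's theorem.

$(iii)\Rightarrow(iv)$. Let $A\in\ZZ^{d\times d}$ be the companion matrix of the polynomial, and let $\phi\ne0$ be a real row with $\phi A=\tau^{-1}\phi$. For a large integer $m$ we have $\rho(I-A/m)<1$. Choose a norm on $\RR^d$ in which $I-A/m$ has operator norm $\theta<1$. Let $C$ be the largest norm of a point of $[-1,1]^d$, and let $X$ be the finite set of integer points of norm at most $C/(1-\theta)$. It contains the unit vectors.

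For $x\in X$, split each coordinate of $(mI-A)x$ into $m$ integers that differ by at most one. This gives
\[
(mI-A)x=y_1(x)+\dots+y_m(x),\qquad y_l(x)\in\ZZ^d,\qquad \|y_l(x)-(I-A/m)x\|\le C.
\]
Then $\|y_l(x)\|\le\theta C/(1-\theta)+C=C/(1-\theta)$, so $y_l(x)\in X$.

Define a graph $\rH$ on $X\times\{1,\dots,m\}\times\{\pm1\}$ by giving the node $(x,k,\sigma)$ the $m$ neighbors $(y_l(x),l,-\sigma)$, $l=1,\dots,m$. It has no loops or multiple arcs. The nonzero vector $f(x,k,\sigma)=\phi x$ satisfies
\[
(L_\rH f)(x,k,\sigma)=\phi\Big(mx-\sum_ly_l(x)\Big)=\phi Ax=\tau^{-1}f(x,k,\sigma).
\]
After adding isolated nodes, $\rH$ is a subgraph of every large complete graph, and Theorem~\ref{thm:main} applies.

Finally, the numbers $m-\sqrt n$, with positive integers $m,n$ and $m>\sqrt n$, are roots as in (iii) and are dense in $\RR_+$.
\end{proof}

\subsection{Almost Sure Consensus/Divergence}

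The integrality of the Laplacians also forces divergence. None of the following conditions involves $q$.

\begin{theorem}\label{thm:div}
Let (A1) and (A2) hold.
\begin{itemize}
\item[(i)] Every integer $\tau\ge3$ lies in $\sD$. Under (A3), so does $\tau=2$.
\item[(ii)] $\sC$ has Lebesgue measure at most $4$. If $\rG$ is strongly connected, then $\sD$ contains every $\tau>0$ outside a set of measure at most $4$.
\item[(iii)] Every $\tau>\sum_{k=0}^{N-1}k!$ lies in $\sD$.
\end{itemize}
\end{theorem}

The proof rests on three lemmas. The first is quoted.

\begin{lemma}[Furstenberg and Kifer {\cite[Theorem 3.9]{FK}}]\label{lem:FK}
Let $X_1,X_2,\dots$ be i.i.d.\ invertible real $d\times d$ matrices with $\EE[\log^+\|X_1\|+\log^+\|X_1^{-1}\|]<\infty$. There are nonrandom subspaces $\{0\}=U_{r+1}\subsetneq U_r\subsetneq\dots\subsetneq U_0=\RR^d$, almost surely invariant under $X_1$, and numbers $\beta_0>\dots>\beta_r$, such that for every $x\in U_l\setminus U_{l+1}$, almost surely $k^{-1}\log\|X_k\cdots X_1x\|\to\beta_l$.
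\end{lemma}

Let $\pi_\rH=\mathbb{P}(\rG_k=\rH)>0$. Let $B_i$ be the set of nodes reachable from $i$ in $\rG$, including $i$. For $B\subseteq\rV$, put
\[
\gamma_B(\tau)=\sum_{\rH\in\sG}\pi_\rH\log\big|\det(I-\tau L_\rH[B])\big|.
\]
Note that $\gamma_\rV(\tau)=-\infty$ exactly when $\tau\in\sR$.

\begin{lemma}\label{lem:det}
Let (A1) and (A2) hold. If $\gamma_\rV(\tau)>0$, then $\tau\notin\sC$. If $\tau\notin\sR$ and $\gamma_{B_i}(\tau)>0$ for every node $i$ that has a neighbor in $\rG$, then $\tau\in\sD$. In particular, for strongly connected $\rG$, $\gamma_\rV(\tau)>0$ implies $\tau\in\sD$.
\end{lemma}

\begin{proof}
If $\gamma_\rV(\tau)>0$, then $|\det(W(k-1)\cdots W(0))|\to\infty$ almost surely by the strong law of large numbers. So the product does not tend to zero on $Q$, and $\tau\notin\sC$.

For the second statement, apply Lemma~\ref{lem:FK} to the maps $W(k)$ on $Q$. It suffices to show that $\beta_r>0$. The subspace $U_r$ is invariant under every $W_\rH$. Take $x\ne0$ in $U_r$. By (A1), $x_i\ne x_j$ for some $(j,i)\in\rE$. Since $S_{ij}x-x=\tau(x_j-x_i)e_i$, we get $e_i\in U_r$. If $e_l\in U_r$ and $(l,m)\in\rE$, then $S_{ml}e_l-e_l=\tau e_m\in U_r$. Hence $U_r$ contains the subspace $U$ spanned by $\{e_l:l\in B_i\}$.

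Each $W_\rH$ preserves $U$, with determinant $\det(I-\tau L_\rH[B_i])$ there. Indeed, the spanning vectors are a basis of $U$ if $B_i\ne\rV$, and $U=Q$ otherwise. Hadamard's inequality and the strong law now give $\beta_r\dim U\ge\gamma_{B_i}(\tau)>0$.
\end{proof}

The next bound is a counterpart of the factorial bound of Aksoy, Chung and Peng \cite{ACP} for stationary distributions. Its example is a variant of their extremal graphs.

\begin{lemma}\label{lem:fact}
Every nonzero Laplacian eigenvalue $\mu$ of a graph on $N$ nodes satisfies $1/|\mu|\le\kappa:=\sum_{k=1}^{N-1}k!$. Some graph on $N$ nodes has a Laplacian eigenvalue $\mu>0$ with $1/\mu\ge(N-1)!$.
\end{lemma}

\begin{proof}
Let $L$ be the Laplacian. Let $Y$ be a set of $n\le N-1$ nodes, each reachable from a node outside $Y$, and let $M=L[Y]$. Then $M$ is a nonsingular M-matrix, so $M^{-1}\ge0$ entrywise. We first show that $\|M^{-1}\|_\infty\le\kappa$.

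Let $h=M^{-1}\one$, extended by zero outside $Y$. Number $Y$ so that $0=:h_0\le h_1\le\dots\le h_n$, and put $g_i=h_i-h_{i-1}$. For each $i$, some node $k\in\{i,\dots,n\}$ has a neighbor outside $\{i,\dots,n\}$. Row $k$ of $Mh=\one$ gives
\[
1\ge(h_k-h_{i-1})-\sum_{j=k+1}^n(h_j-h_k)\ge g_i-\sum_{j=i+1}^n(h_j-h_i)=g_i-\sum_{j=i+1}^n(n-j+1)g_j.
\]
Since $1+\sum_{l=1}^{t}l\cdot l!=(t+1)!$, downward induction yields $g_i\le(n-i+1)!$. Thus $\|M^{-1}\|_\infty=h_n\le\kappa$.

A nonzero eigenvalue $\mu$ of $L$ is an eigenvalue of $L[C]$ for some strongly connected component $C$. If an arc enters $C$ from outside, take $Y=C$. Otherwise $L[C]$ is itself a Laplacian, and $\pi'L[C]=0$ for some probability vector $\pi$. Let $L[C]x=\mu x$ with $\|x\|_\infty=|x_r|=1$. Then $\pi'x=0$. With $Y=C\setminus\{r\}$ we have $M(x-x_r\one)|_Y=\mu x|_Y$, so
\[
1=|\pi'(x-x_r\one)|\le\|x-x_r\one\|_\infty\le\kappa|\mu|.
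\]

For the example, take the nodes $0,\dots,n$ with $n=N-1$. Node $0$ has no neighbors, and the neighbors of $i\ge1$ are $i-1$ and all $j>i$. For $Y=\{1,\dots,n\}$, the increments $g_i=(n-i+1)!$ solve $Mh=\one$. All row sums of $M^{-1}$ are then at least $n!$. So its Perron root is at least $n!$, and the reciprocal of this root is an eigenvalue of $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:div}]
(i) For an integer $\tau\ge2$, each $\det(I-\tau L_\rH[B])$ is an integer congruent to $1$ modulo $\tau$. Hence $\tau\notin\sR$, and every term of $\gamma_B(\tau)$ is nonnegative. If $\rH$ is a single arc ending at $i$, the determinant for $B=B_i$ is $1-\tau$. This gives a positive term when $\tau\ge3$. Under (A3) we have $B_i=\rV$, and a pair of opposite arcs has determinant $1-2\tau$, which gives a positive term at $\tau=2$. Now apply Lemma~\ref{lem:det}.

(ii) The product of the nonzero eigenvalues of an integer matrix $M$ is a nonzero integer. Therefore
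\begin{equation}\label{eq:detlow}
|\det(I-\tau M)|=\prod_{\mu\ne0}|\mu|\,|\tau-1/\mu|\ \ge\ \prod_{\mu\ne0}|\tau-1/\mu|,
\end{equation}
where $\mu$ runs over the eigenvalues of $M$ with multiplicity. By Lemma~\ref{lem:det}, it suffices to show that $\{\tau>0:\gamma_\rV(\tau)\le0\}$ has measure at most $4$. We use a classical capacity argument that goes back to P\'olya.

Suppose this set contains a compact set $K$ of measure $|K|>4$. The logarithmic capacity of a compact subset of the line satisfies $\operatorname{cap}K\ge|K|/4$ \cite[Theorem 5.3.2]{Ran}. By Frostman's theorem \cite[Theorem 3.3.4]{Ran}, there is a probability measure $\omega$ on $K$ with
\[
\int\log|\tau-a|\,d\omega(\tau)\ge\log\operatorname{cap}K>0\qquad\text{for all }a\in\mathbb{C}.
\]
Some $L_\rH$ has a nonzero eigenvalue, so \eqref{eq:detlow} gives $\int\gamma_\rV\,d\omega>0$. This contradicts the choice of $K$.

(iii) Let $\tau>1+\kappa$. By Lemma~\ref{lem:fact}, $\tau\notin\sR$. No arc leaves $B_i$, so the eigenvalues of $L_\rH[B_i]$ are eigenvalues of $L_\rH$. For $M=L_\rH[B_i]$, every factor on the right of \eqref{eq:detlow} therefore exceeds $1$. So all terms of $\gamma_{B_i}(\tau)$ are nonnegative, and a single arc ending at $i$ gives a positive term. Lemma~\ref{lem:det} completes the proof.
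\end{proof}

\begin{remark}
The divergence conditions in Theorems 3(ii) and 6(ii) of \cite{WMYSJ}, as stated in the arXiv version, require $\tau L_\rH'JL_\rH-JL_\rH-L_\rH'J$ to be positive semidefinite for every $\rH\in\sG$. For the single arc $(j,i)$, its quadratic form is $\tau(1-1/N)(x_i-x_j)^2-2(Jx)_i(x_i-x_j)$. When $N\ge3$, the forms $(Jx)_i$ and $x_i-x_j$ are linearly independent, so this takes negative values for every $\tau$. Those conditions thus give no finite bound for $N\ge3$. Theorem~\ref{thm:div}(iii) supplies one.
\end{remark}

We can now answer the question posed in the introduction.

\begin{corollary}\label{cor:none}
Let (A2) and (A3) hold. Then $\sC$ contains neighborhoods of $1$ and of $(3+\sqrt5)/2$, while $2\in\sD$. Hence almost sure consensus has no critical inter-sampling interval. If $\rG$ is also bidirectional, then $\sF$ contains a number $\tau\ge N-1$.
\end{corollary}

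\begin{proof}
A single arc has Laplacian eigenvalue $1$. The graph with arcs $(2,1),(3,1),(1,2)$ has the Laplacian eigenvalues $(3\pm\sqrt5)/2$, which are reciprocal to each other. The first statement follows from Theorem~\ref{thm:main}, Lemma~\ref{lem:rel}(ii) and Theorem~\ref{thm:div}(i).

For the last statement, take a bidirectional spanning tree and delete the arc entering one leaf. The principal submatrix $M$ of its Laplacian on the other nodes is symmetric and positive definite, with $\one'M\one=1$. So the Laplacian has an eigenvalue in $(0,1/(N-1)]$.
\end{proof}

\subsection{Complete Graphs}

On large complete graphs, the resonances account for all almost sure consensus that occurs substantially above the mean-square threshold. Part (iii) below also shows that the bound in Theorem~\ref{thm:div}(iii) is asymptotically sharp.

\begin{theorem}\label{thm:complete}
Let $\rG$ be complete, let (A2) hold with $q$ fixed, and fix $\epsilon>0$. There is $c>0$ such that the following statements hold for all sufficiently large $N$.
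\begin{itemize}
\item[(i)] Every $\tau\ge(2+\epsilon)/(qN)$ at distance at least $\exp(-e^{cN})$ from $\sR$ lies in $\sD$.
\item[(ii)] The points of $\sR$ above $(2+\epsilon)/(qN)$ are interior points of pairwise different connected components of $\sC$. There are at least $2^{N^2/8-2N}$ such points.
\item[(iii)] $(N-1)!\le\sup\sC\le\sum_{k=0}^{N-1}k!=(1+O(1/N))\,(N-1)!$.
\item[(iv)] $\sC$ contains $(0,\tau_\dagger)$, where
\[
\tau_\dagger=\frac{2N}{qN^2+2(1-q)(N-1)}
\]
is the mean-square threshold. The measure of $\sC$ is $(1+o(1))\,\tau_\dagger$ as $N\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
We begin with a separation bound. Let $\mu\ne\nu$ be nonzero Laplacian eigenvalues of graphs on $N$ nodes. Each is an algebraic integer of degree at most $N-1$, and its conjugates have modulus at most $2N$. So $\mu-\nu$ is a nonzero algebraic integer of degree at most $(N-1)^2$, and its conjugates have modulus at most $4N$. Their product is a nonzero integer. Hence $|\mu-\nu|\ge(4N)^{-(N-1)^2}$, and
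\begin{equation}\label{eq:sep}
|1/\mu-1/\nu|\ge(4N)^{-N^2}.
\end{equation}

\noindent\textit{Proof of (i).} Write $L=L_{\rG_0}$, so that $\EE L=qNJ$. Choose $\eta$ with $(2+\epsilon)(1-\eta)=2+\epsilon/2$, and put $t=\eta q/2$ and $c=t^2/2$. We bound $L-\EE L$ in the spectral norm.

By Hoeffding's inequality, its diagonal part has norm above $tN$ with probability at most $2Ne^{-2t^2N}$. Let $X$ be its off-diagonal part. For unit vectors $u,w$, the same inequality gives $\mathbb{P}(u'Xw>tN/2)\le e^{-t^2N^2/2}$. The norm of $X$ is at most twice the maximum of $u'Xw$ over a $1/4$-net of the unit sphere, and there is such a net with at most $9^N$ points. Thus, for large $N$,
\[
\mathbb{P}\big(\|L-qNJ\|>\eta qN\big)\le2Ne^{-2t^2N}+81^Ne^{-t^2N^2/2}\le e^{-2cN}.
\]
Outside this event, the $N-1$ eigenvalues $\mu$ of $L$ on $Q$ lie within $\eta qN$ of $qN$. Each then satisfies $|1-\tau\mu|\ge1+\epsilon/2$.

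Put $\delta=\exp(-e^{cN})$. For large $N$ we have $2\delta<(4N)^{-N^2}$. Every nonzero eigenvalue $\mu$ of every $L_\rH$ satisfies $|\tau-1/\mu|\ge\delta$. For real $\mu$ this is the hypothesis, and for nonreal $\mu$ it follows from \eqref{eq:sep} with $\nu=\bar\mu$. So \eqref{eq:detlow} gives $|\det W_\rH|\ge\delta^{N-1}$ for all $\rH$. Therefore, for large $N$,
\[
\frac{\gamma_\rV(\tau)}{N-1}\ge(1-e^{-2cN})\log(1+\epsilon/2)-e^{-2cN}e^{cN}>0,
\]
and Lemma~\ref{lem:det} gives $\tau\in\sD$.

\medskip\noindent\textit{Proof of (ii).} By Theorem~\ref{thm:main} and Lemma~\ref{lem:rel}, every resonance is interior to $\sC$. By \eqref{eq:sep} and (i), the midpoint of two consecutive resonances above $(2+\epsilon)/(qN)$ lies in $\sD$. It remains to exhibit many resonances. We adapt to Laplacians the construction with two paths, and the use of irreducibility modulo a prime, by which Abrams, Landau, Pommersheim and Srivastava \cite{ALPS} count eigenvalues of integer matrices.

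Let $m=2\lfloor N/8\rfloor$ and $n=N-2m-1$. Name the nodes $u_0,\dots,u_{m-1}$, $g_0,\dots,g_{m-1}$ and $w_0,\dots,w_n$, and write $u_m$ for $w_n$. To each array $\xi_{lk}\in\{0,1\}$, $0\le l<n$, $0\le k<m$, we associate a graph as follows.
\begin{itemize}
\item The nodes $w_0$ and $g_k$ have no neighbors.
\item The only neighbor of $u_k$ is $u_{k+1}$.
\item The neighbors of $w_{l+1}$ are $w_l$ and, for each $k$, the node $u_k$ if $\xi_{lk}=1$ or the node $g_k$ if $\xi_{lk}=0$.
\end{itemize}
Suppose $z\in(0,1)$ is a root of
\[
F_\xi(z)=z^m(z+m)^n-\sum_{l,k}\xi_{lk}(z+m)^lz^k.
\]
Define a vector $x$ by $x(w_0)=x(g_k)=0$, $x(u_k)=z^k$ for $k<m$, and
\[
(z+m)\,x(w_{l+1})=x(w_l)+\sum_k\xi_{lk}z^k.
\]
The equation $F_\xi(z)=0$ says that $x(w_n)=z^m$. So $x$ is a Laplacian eigenvector with eigenvalue $1-z$, and $1/(1-z)$ is a resonance greater than $1$.

Different arrays give different polynomials. Indeed, let $k$ be the first column in which $\xi$ and $\tilde\xi$ differ. The coefficient of $z^k$ in $F_{\tilde\xi}-F_\xi$ is $\sum_l(\xi_{lk}-\tilde\xi_{lk})m^l$, which is nonzero since $m\ge2$.

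Let $d=m+n\ge4$. The $2^{d-1}$ elements of trace zero in $\mathbb{F}_{2^d}$ cannot all lie in proper subfields. So there is an irreducible $f\in\mathbb{F}_2[z]$ of degree $d$ with no $z^{d-1}$ term. Since $m$ is even, $F_\xi\equiv z^d+\sum\xi_{lk}z^{l+k}\pmod2$. The condition $F_\xi\equiv f$ prescribes the parities of the $m+n-1$ antidiagonals of $\xi$, and so it holds for $2^{(m-1)(n-1)}$ arrays.

For each of these arrays, $F_\xi$ is monic and irreducible over $\mathbb{Q}$. The value $F_\xi(0)$ is odd and nonpositive, hence negative, while
\[
F_\xi(1)\ge(m+1)^n-m\sum_{l=0}^{n-1}(m+1)^l=1.
\]
So each of these polynomials has a root in $(0,1)$, and no two share a root. Finally, $(m-1)(n-1)\ge(N/4-3)(N/2-2)\ge N^2/8-2N$, and $(2+\epsilon)/(qN)<1$ for large $N$.

\medskip\noindent\textit{Proof of (iii).} The lower bound follows from Lemma~\ref{lem:fact} and Theorem~\ref{thm:main}. The upper bound is Theorem~\ref{thm:div}(iii).

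\medskip\noindent\textit{Proof of (iv).} The first statement is a standard second-moment computation, valid for all $N$; compare \cite{FZ,PP}. Write $L=\sum_{i\ne j}b_{ij}e_i(e_i-e_j)'$ with independent Bernoulli variables $b_{ij}$. Using $e_i'Je_i=1-1/N$ and $\sum_{i\ne j}(e_i-e_j)(e_i-e_j)'=2NJ$, we obtain $\EE[W(0)'JW(0)]=\theta J$, where
\[
\theta=1-2\tau qN+\tau^2\big(q^2N^2+2q(1-q)(N-1)\big).
\]
Thus $\EE\|Jx(t_k)\|^2=\theta^k\|Jx(t_0)\|^2$, and $\theta<1$ exactly when $\tau<\tau_\dagger$. In that case $\sum_k\|Jx(t_k)\|^2$ is almost surely finite, so $\tau\in\sC$.

Since $\sR$ has at most $N2^{N^2}$ points, (i) bounds the measure of $\sC$ by $(2+\epsilon)/(qN)+2N2^{N^2}\delta$. The second term is $o(1/N)$, the number $\epsilon$ is arbitrary, and $\tau_\dagger\sim2/(qN)$.
\end{proof}

\section{Markovian Random Networks}\label{sec:markov}

Under (A4), the sequence $\rG_k$ is a Markov chain on $\sG$ with positive transition probabilities. In its stationary distribution the arcs are independent, and each is present with probability $\bar q=q/(p+q)$. The next theorem includes almost sure divergence over Markovian networks on general directed graphs with a spanning tree, a case left for future work in \cite{WMYSJ}.

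\begin{theorem}\label{thm:markov}
Theorems~\ref{thm:main}--\ref{thm:div}, Proposition~\ref{prop:bip} and Corollary~\ref{cor:none} remain true with (A4) in place of (A2). So do parts (i)--(iii) of Theorem~\ref{thm:complete}, with $p$ and $q$ fixed and with $\bar q$ in place of $q$.
\end{theorem}

\begin{proof}
Let $\pi_\rH$ now be the stationary distribution. Then $\gamma_B$ is the same function as under (A2) with probability $\bar q$. The listed results use the evolution of $\rG_k$ in time only through Lemmas~\ref{lem:rel} and~\ref{lem:det}. The former was proved under (A4) as well. The first statement of the latter follows from the ergodic theorem for Markov chains. It remains to prove its second statement.

Let $\tau\notin\sR$, and let $T_0<T_1<\cdots$ be the indices $k$ at which $\rG_k$ has no arcs. By the strong Markov property, the maps
\[
X_n=W(T_n-1)\cdots W(T_{n-1}),\qquad n\ge1,
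\]
of $Q$ are i.i.d.\ and independent of $x(t_{T_0})$. The lengths $T_n-T_{n-1}$ are i.i.d.\ with a finite mean $\bar T$, and $\log^+\|X_n^{\pm1}\|$ is at most a constant times $T_n-T_{n-1}$. So Lemma~\ref{lem:FK} applies to the $X_n$.

The graph without arcs has update matrix $I$, so every $W_\rH$ is a value of $X_1$ with positive probability. As in Lemma~\ref{lem:det}, $U_r$ therefore contains the span $U$ of $\{e_l:l\in B_i\}$ for some node $i$ that has a neighbor. By the ergodic theorem,
\[
\frac1n\log\big|\det(X_n\cdots X_1|_U)\big|\to\bar T\,\gamma_{B_i}(\tau)>0,
\]
and hence $\beta_r>0$.

If the initial state is nonzero in $Q$, then so is $x(t_{T_0})$. Conditioning on its countably many values shows that $\fX(T_n)$ grows exponentially in $n$ almost surely. Between $T_n$ and $T_{n+1}$, $\log\fX$ changes by at most a constant times $T_{n+1}-T_n$, which is $o(n)$ almost surely. Thus $\fX(k)\to\infty$.
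\end{proof}

\section{Numerical Examples}\label{sec:ex}

\subsection{Three Nodes}

Let $\rG$ be the complete graph on three nodes. Listing its subgraphs shows that each $\det W_\rH$ is a product of factors among $1-\tau$, $1-2\tau$, $1-3\tau$, $1-3\tau+3\tau^2$ and $1-3\tau+\tau^2$, and that all five occur. Hence
\[
\sF=\sR=\Big\{\tfrac13,\ \tfrac{3-\sqrt5}2,\ \tfrac12,\ 1,\ \tfrac{3+\sqrt5}2\Big\}.
\]
The two irrational values can be checked directly. Let $\rH$ have the arcs $(2,1),(3,1),(1,2)$, and let $\bar\rH$ have the other three. On $Q$ we have $L_{\bar\rH}=3I-L_\rH$ and $L_\rH^2-3L_\rH+I=0$. Therefore
\[
W_{\bar\rH}W_\rH=(1-3\tau+\tau^2)\,I\quad\text{on }Q.
\]
For independent links with $q=1/2$, mean-square consensus ends at $\tau_\dagger=12/13$. The network diverges almost surely at $\tau=2$ and at $\tau=3$. At $\tau=(3+\sqrt5)/2\approx2.618$, it is in exact agreement as soon as $\rH$ has been followed by $\bar\rH$.

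\subsection{Four or More Nodes}

Let $\rG$ satisfy (A3) with $N\ge4$. Node $4$ has an arc into the triangle, say to node $1$. Keep this arc and all arcs of the triangle except $(1,3)$. The Laplacian submatrix on $\{1,2,3\}$ is
\[
M=\begin{pmatrix}3&-1&-1\\-1&2&-1\\0&-1&1\end{pmatrix},\qquad\det(I-\tau M)=1-6\tau+9\tau^2-\tau^3.
\]
The largest root is $\tau\approx8.29$. Every such network, with independent or Markovian links, reaches exact consensus almost surely at this root. It diverges almost surely at $\tau=8$ and at $\tau=9$.

\section{Conclusions}\label{sec:concl}

We have shown that almost sure sampled-data consensus has no critical inter-sampling interval on any graph satisfying (A3). On these graphs, every positive Laplacian eigenvalue of every subgraph produces finite-time consensus at its reciprocal, and a window of almost sure consensus around it. Table~\ref{tab:sum} collects the results.

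\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{2.4cm}|p{3.1cm}|p{3.7cm}|p{4.2cm}|}
\hline
Underlying graph & Finite-time consensus & Almost sure consensus & Almost sure divergence\\
\hline
(A1) & $1\in\sF\subseteq\sR$ & measure at most $4$ & integers $\tau\ge3$, and all $\tau>\sum_{k<N}k!$\\
\hline
(A3) & $\sF=\sR$ & not an interval & $\tau=2$, and all $\tau$ outside a set of measure at most $4$\\
\hline
Complete, $N$ large & $|\sF|\ge2^{N^2/8-2N}$ & at least $2^{N^2/8-2N}$ components; $\sup\sC\sim(N-1)!$ & $\tau\ge(2+\epsilon)/(qN)$, except within $\exp(-e^{cN})$ of $\sR$\\
\hline
\end{tabular}
\caption{Results for independent links. They hold for Markovian links with $q/(p+q)$ in place of $q$.}\label{tab:sum}
\end{table}

These results describe limits in exact arithmetic. The windows can be extremely narrow, and we give no useful bound on the waiting time for agreement, so they are not proposed as operating points. We have not determined $\sF$ for triangle-free graphs, or for links whose two directions fail together. We also do not know whether $\sC$ always has finitely many components.

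\begin{thebibliography}{99}

\bibitem{HM} Y.~Hatano and M.~Mesbahi, ``Agreement over random networks,'' \emph{IEEE Transactions on Automatic Control}, vol.~50, no.~11, 2005.

\bibitem{TJ} A.~Tahbaz-Salehi and A.~Jadbabaie, ``A necessary and sufficient condition for consensus over random networks,'' \emph{IEEE Transactions on Automatic Control}, vol.~53, no.~3, pp.~791--795, 2008.

\bibitem{KM} S.~Kar and J.~M.~F.~Moura, ``Sensor networks with random links: topology design for distributed consensus,'' \emph{IEEE Transactions on Signal Processing}, vol.~56, no.~7, pp.~3315--3326, 2008.

\bibitem{FZ} F.~Fagnani and S.~Zampieri, ``Randomized consensus algorithms over large scale networks,'' \emph{IEEE Journal on Selected Areas in Communications}, vol.~26, no.~4, pp.~634--649, 2008.

\bibitem{PP} S.~S.~Pereira and A.~Pag\`es-Zamora, ``Mean square convergence of consensus algorithms in random WSNs,'' \emph{IEEE Transactions on Signal Processing}, vol.~58, no.~5, pp.~2866--2874, 2010.

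\bibitem{WMYSJ} J.~Wu, Z.~Meng, T.~Yang, G.~Shi, and K.~H.~Johansson, ``Sampled-data consensus over random networks,'' arXiv:1503.06714, 2015.

\bibitem{JB} R.~Jeter and I.~Belykh, ``Synchronization in on-off stochastic networks: windows of opportunity,'' \emph{IEEE Transactions on Circuits and Systems I}, vol.~62, no.~5, 2015.

\bibitem{PJB} M.~Porfiri, R.~Jeter, and I.~Belykh, ``Windows of opportunity for the stability of jump linear systems: almost sure versus moment convergence,'' \emph{Automatica}, vol.~100, pp.~323--329, 2019.

\bibitem{Kib} A.~Y.~Kibangou, ``Graph Laplacian based matrix design for finite-time distributed average consensus,'' in \emph{Proceedings of the American Control Conference}, 2012, pp.~1901--1906.

\bibitem{HJOV} J.~M.~Hendrickx, R.~M.~Jungers, A.~Olshevsky, and G.~Vankeerberghen, ``Graph diameter, eigenvalues, and minimum-time consensus,'' \emph{Automatica}, vol.~50, 2014; arXiv:1211.6324.

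\bibitem{HSJ} J.~M.~Hendrickx, G.~Shi, and K.~H.~Johansson, ``Finite-time consensus using stochastic matrices with positive diagonals,'' \emph{IEEE Transactions on Automatic Control}, vol.~60, 2015; arXiv:1302.6668.

\bibitem{SLJJ} G.~Shi, B.~Li, M.~Johansson, and K.~H.~Johansson, ``Finite-time convergent gossiping,'' \emph{IEEE/ACM Transactions on Networking}, vol.~24, 2016; arXiv:1206.0992.

\bibitem{Pat} M.~S.~Paterson, ``Unsolvability in $3\times3$ matrices,'' \emph{Studies in Applied Mathematics}, vol.~49, pp.~105--107, 1970.

\bibitem{Lind} D.~A.~Lind, ``The entropies of topological Markov shifts and a related class of algebraic integers,'' \emph{Ergodic Theory and Dynamical Systems}, vol.~4, pp.~283--300, 1984.

\bibitem{FK} H.~Furstenberg and Y.~Kifer, ``Random matrix products and measures on projective spaces,'' \emph{Israel Journal of Mathematics}, vol.~46, pp.~12--32, 1983.

\bibitem{ACP} S.~Aksoy, F.~Chung, and X.~Peng, ``Extreme values of the stationary distribution of random walks on directed graphs,'' arXiv:1602.01162, 2016.

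\bibitem{Ran} T.~Ransford, \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{ALPS} A.~Abrams, Z.~Landau, J.~Pommersheim, and N.~Srivastava, ``On eigenvalue gaps of integer matrices,'' arXiv:2212.07032, 2022.

\end{thebibliography}

\end{document}
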